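# Combining Policies with a Receding Horizon in Markov Decision Processes: Minimax Loss in the Average Reward Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close a controller can come to the best average reward among several base policies of a Markov decision process. The controller has no memory. It sees a one-step lookahead followed by the exact expected rewards of the base policies, up to a total horizon $H$. Rewards lie in $[0,1]$ and the ergodicity coefficient is at most $\alpha$.

For fixed $\alpha>1/2$, we show that the minimax loss has order $\alpha^{H/2}$, the square root of the rate known for a single base policy. An extrapolated form of parallel rollout attains this order, while parallel rollout itself has worst-case loss of order $1/H$. For fixed $\alpha<1/2$, the minimax loss has order $\alpha^H$, provided that there are two base policies or that the transition laws have a common component of mass $1-\alpha$. We also show that adaptation to an unknown $\alpha$ is impossible: if the worst-case loss of a sequence of such controllers vanishes for every $\alpha<1$, then it does not decay geometrically for any $\alpha>1/2$.

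**Keywords:** Markov decision process, average reward, receding horizon, parallel rollout, minimax loss, ergodicity coefficient

## 1 Introduction

We study how well several given policies of a Markov decision process (MDP) can be merged on-line when each is evaluated over only $H$ steps. Performance is measured by the *loss*, the amount by which the infinite-horizon average reward of the merged policy falls short of that of the best base policy.

Truncating the horizon is usually cheap in an ergodic MDP. If any two transition laws are within total variation distance $\alpha<1$, the exact receding horizon control is within $O(\alpha^H)$ of optimal (Hernández-Lerma and Lasserre [11]). Chang and Marcus [6] proved that the rollout [2] of one base policy also loses only $O(\alpha^H)$. For "parallel rollout" of several base policies, however, their Theorem 4.3 yields a loss of $O(1/H)$. It is natural to ask whether the slower rate comes from the proof, from the particular controller, or from the task of combining policies.

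We address this by optimizing over all memoryless rules, randomized or not, that use a one-step lookahead and the finite-horizon values of the base policies at the successor states. For rewards in $[0,1]$ and at least two base policies, we prove the following.

- For $\alpha>1/2$, parallel rollout does lose order $1/H$ in the worst case.
- For $\alpha>1/2$, the best rule loses order $\alpha^{H/2}$. A second base policy therefore doubles, asymptotically, the horizon needed for a given accuracy, compared with the single-policy guarantee of [6]. Further policies cost at most a constant factor in the loss.
- For $\alpha<1/2$, the best rule loses order $\alpha^H$ if there are two base policies. The same holds for any number of base policies under a minorization condition. In these cases the exponent jumps at $\alpha=1/2$.
- For rules that are not told $\alpha$, we determine which exponents can be achieved simultaneously over $\alpha\in(1/2,1)$. Geometric convergence at one such value forces a failure to converge at another.

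The difficulty is one of agreement between states. Each state can estimate the gains of the base policies to within about $\alpha^H$, but different states make different errors. A rule that reacts strongly to these estimates may follow incompatible policies at different states. A rule that reacts weakly may prefer a good transient to a good gain. When $\alpha<1/2$, any two transition laws share a majority of their mass, and in the cases above this lets the states coordinate. The restriction to memoryless, local rules is essential, as we explain in Section 3.

The closest earlier result is the theorem of Chang and Marcus just cited. Parallel rollout and policy switching for total and discounted rewards are due to Chang, Givan, and Chong [5]. Related methods include generalized policy improvement [1], max-aggregation [7], and max-following [12]. With discounting, the error bound of [1] makes the cost of truncation geometric for any number of policies. Hussing et al. [12] show, for episodic problems, that small value errors can greatly change the return of a max-following policy.

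Chang treats policy combination for a risk-sensitive average criterion in [3]. In [4] he gives a discounted rolling-horizon scheme that stores and updates a policy. Error bounds for average reward approximate policy iteration appear in [14], and sharp bounds for rollout in stochastic shortest path problems in [10]. We know of no earlier minimax bound for the present problem. Borrowed techniques are credited where they are used.

Section 2 fixes the model. Section 3 defines the rules, states the main theorem, and proves the lower bounds. Section 4 constructs two rules that match them and treats unknown $\alpha$. Section 5 lists what remains open.

## 2 Markov Decision Process

An MDP has a state set $X\subseteq\mathbb N$, a finite action set $A$, rewards $R:X\times A\to[0,1]$, and transition laws $p(\cdot|x,a)$, which we call *rows*. For a distribution $p$ and a bounded function $f$, we write $p[f]=\sum_y p(y)f(y)$. Given $\alpha\in(0,1)$, we use two conditions. The first is the one imposed in [6].

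**Assumption 2.1** *Any two rows satisfy $\sum_y|p(y|x,a)-p(y|x',a')|\le 2\alpha$.*

**Assumption 2.2** *There is a distribution $\nu$ such that $p(y|x,a)\ge(1-\alpha)\nu(y)$ for all $x,a,y$.*

Assumption 2.2 implies Assumption 2.1.

A stationary policy $\sigma$ takes action $a$ at $x$ with probability $\sigma(a|x)$. We write $J^\sigma$ for its long-run average reward, or gain, and put

$$T_\sigma\Phi(x)=\sum_a\sigma(a|x)\Big(R(x,a)+\sum_y p(y|x,a)\Phi(y)\Big).$$

An *instance* is an MDP together with a list $\pi_1,\dots,\pi_m$ of deterministic stationary base policies, with repetitions allowed. Let $J^i=J^{\pi_i}$ and $\bar J=\max_iJ^i$. Let $q^i_t(x)$ be the expected reward at time $t$ under $\pi_i$ started at $x$, and let $V^i_n=\sum_{t=0}^{n-1}q^i_t$.

The next lemma is standard; compare Lemma 3.1 and Corollary 2.1 of [6].

**Lemma 2.1** *Suppose that Assumption 2.1 holds.*

*a) Every stationary policy $\sigma$ has a unique invariant distribution $\mu^\sigma$, and $J^\sigma=\mu^\sigma[T_\sigma\Phi-\Phi]$ for every bounded $\Phi$.*

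*b) For all $i$, $x$ and $t\ge s\geq 0$, we have $|q^i_t(x)-J^i|\le\alpha^t$ and $|q^i_t(x)-q^i_s(x)|\le\alpha^s$.*

**Proof:** Any two rows of the transition matrix of $\sigma$ are within total variation distance $\alpha$. The matrix therefore contracts both total variation distances and oscillations of functions by the factor $\alpha$. This gives $\mu^\sigma$ and shows that $J^\sigma$ is the mean reward under $\mu^\sigma$. The terms in $\Phi$ cancel by invariance, which proves a).

The intervals $[\inf_x q^i_t(x),\sup_x q^i_t(x)]$ are nested, have length at most $\alpha^t$, and contain $\mu^{\pi_i}[q^i_t]=J^i$. This proves b). ∎

## 3 Receding Horizon Rules

Fix $H\ge2$ and $m\ge2$. Call $y$ a *successor* of $x$ if $p(y|x,a)>0$ for some $a$. The *view* at $x$ consists of

- the state $x$ and the actions $\pi_1(x),\dots,\pi_m(x)$;
- the reward $R(x,a)$ and the row $p(\cdot|x,a)$ for each $a\in A$;
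- the values $V^i_n(y)$ for all $i\le m$, all $n\le H-1$, and all successors $y$.

The view determines $V^i_n(x)$ for $n\le H$. An *$H$-horizon rule* $\Gamma$ is any map from views to distributions over actions. In each instance it induces a stationary policy $\sigma$. Parallel rollout is the rule that takes an action in

$$\arg\max_{a\in A}\Big(R(x,a)+\sum_y p(y|x,a)\max_iV^i_{H-1}(y)\Big).$$

Let $L_\alpha(\Gamma)$ be the supremum of $\bar J-J^\sigma$ over instances satisfying Assumption 2.1. Let $L^\circ_\alpha(\Gamma)$ be the supremum over those satisfying Assumption 2.2. Then $L^\circ_\alpha\le L_\alpha\le 1$, and both are nondecreasing in $\alpha$. Our main result is the following.

**Theorem 3.1** *Let $H\ge2$ and $m\ge2$, and take infima over all $H$-horizon rules.*

*a) If $1/2<\alpha<1$, then*

$$\frac{2\alpha-1}{15000}\,\alpha^{H/2}\le\inf_\Gamma L^\circ_\alpha(\Gamma)\le\inf_\Gamma L_\alpha(\Gamma)\le16\,\alpha^{H/2}.$$

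*b) If $0<\alpha<1/2$, then*

$$\frac12\,\alpha^H\le\inf_\Gamma L^\circ_\alpha(\Gamma)\le\frac{5}{1-2\alpha}\,\alpha^{H-1}.$$

*When $m=2$, the bounds in b) also hold for $\inf_\Gamma L_\alpha(\Gamma)$.*

We prove the lower bounds in this section and the upper bounds in Section 4. The constants have not been optimized.

Part a) depends on each decision being made from the current view alone. A controller that can remember a choice, or evaluate the policies from a fixed reference state $x^\circ$, may commit to the policy maximizing $q^i_{H-1}(x^\circ)$. By Lemma 2.1, it then loses at most $2\alpha^{H-1}$.

### 3.1 A family of hard instances

Each instance below has a root, reached in one step from everywhere, and two decision states. A rule could coordinate the decision states by using the root as a common reference. We prevent this by giving each decision state a decoy that is as likely a successor as the root. There is room for both only when the ergodicity coefficient exceeds $1/2$.

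Let $A=\{1,2\}$, and let $\pi_b$ always take action $b$, for $b=1,2$. Any further base policies equal $\pi_2$. Write $b'=3-b$, $\varepsilon_1=1$ and $\varepsilon_2=-1$. In this construction rewards lie in $[-1/2,1/2]$; adding $1/2$ to all of them changes no loss.

Fix $1/2<\beta\le\gamma<1$, and put $c=1/20$ and $\kappa=2\beta-1$. Let $B_t=\beta^{2t}$ for $0\le t<N$ and $B_t=0$ for $t\geq N$. Here $N\ge H$ depends only on $\beta$ and $H$, and is large enough that

$$S:=\sum_tB_t\ge\frac1{2(1-\beta)}.$$

A *level* is a pair $z=(\theta,g)\in[-c,c]^2$, where $\theta$ describes a transient and $g$ an apparent gain. Take levels $z_k=(\theta_k,g_k)$, $k=0,1,2$, and $\xi>0$ such that

$$\theta_k=\theta_0+\varepsilon_k\xi,\qquad |g_k-g_0|\le\min\Big\{c\gamma^H,\frac{\xi S}{2H}\Big\},\qquad k=1,2. \tag{1}$$

Note that $\xi\le c$. Put $\bar z_k=(z_0+z_k)/2$. For a level $z=(\theta,g)$, define $C_{-1}(z)=0$ and

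$$C_t(z)=\begin{cases}\theta B_t+g,&0\le t\le H-2,\\ \theta B_t+g_0,&t\ge H-1.\end{cases}$$

Let $o$ denote the root. Given $b$ and a sequence $f$, a *$b$-track with target $f$* is a path of new states $y_0,y_1,\dots$. Under either action, $y_t$ moves to $y_{t+1}$ with probability $\gamma$ and to $o$ otherwise. Its reward is

$$r_t=\gamma^{-t}\Big(f_t-(1-\gamma)\sum_{u=1}^t\gamma^{u-1}\varepsilon_bC_{t-u}(z_0)\Big). \tag{2}$$

A *fork with targets $f^1,f^2$* is a state that, under action $b$, acts as the first state of its own $b$-track with target $f^b$.

The instance $M(\gamma;z_0,z_1,z_2)$ consists of the following states and their tracks, for $k,a\in\{1,2\}$.

- The *decoy* $w_k$ is a fork with targets $f^b_t=\varepsilon_bC_t(z_k)$.
- The state $w_{k,a}$ is a fork with targets $f^b_t=\varepsilon_bC_t(\bar z_k)-cB_t\mathbf 1\{a\ne b\}$.
- The *decision state* $s_k$ has reward $0$. Under action $a$ it moves to $o$, $w_k$ and $w_{k,a}$ with probabilities $1-\beta$, $1-\beta$ and $\kappa$.
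- Under action $b$, the root has reward $\varepsilon_bC_0(z_0)$. It stays at $o$ with probability $1-\gamma$ and moves to $s_b$ with probability $\gamma/2$. With probability $\gamma/2$ it moves to the first state of a $b$-track with target $\varepsilon_bF^b$, where

$$F^b_t=\frac2\gamma\big(C_{t+1}(z_0)-(1-\gamma)C_t(z_0)\big)-C_{t-1}(\bar z_b).$$

**Lemma 3.1** *This instance has rewards in $[-1/2,1/2]$, satisfies Assumption 2.2 with parameter $\gamma$, and can be taken finite. For $b=1,2$, the sequence $q^b_t$ at each fork equals its target $f^b_t$, and*

$$q^b_t(o)=\varepsilon_bC_t(z_0),\qquad q^b_t(s_k)=\varepsilon_bC_{t-1}(\bar z_k),\qquad J^b=\varepsilon_bg_0.$$

**Proof:** Every row gives mass at least $1-\gamma$ to $o$, so Assumption 2.2 holds. The rewards at the root are at most $2c$ in absolute value. For a $b$-track, Eq. (2) can be written as

$$r_t=\varepsilon_bg_0+\gamma^{-t}(f_t-\varepsilon_bg_0)-\varepsilon_b\theta_0\frac{1-\gamma}{\gamma}\sum_{v=0}^{t-1}\gamma^{-v}B_v. \tag{3}$$

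Since $B_v\le\gamma^{2v}$, the last term is at most $c/\gamma\le2c$ in absolute value.

By Eq. (1), $|C_t(z)-g_0|\le2c\gamma^t$ for $t\geq0$ and each level used. Hence the targets of the forks satisfy $|f_t-\varepsilon_bg_0|\le3c\gamma^t$. For the tracks leaving the root,

$$F^b_t-g_0=\frac{2\theta_0}{\gamma}\big(B_{t+1}-(1-\gamma)B_t\big)-\big(C_{t-1}(\bar z_b)-g_0\big).$$

As $|B_{t+1}-(1-\gamma)B_t|\le\gamma^{t+1}$, the two terms are bounded by $2c\gamma^t$ and $4c\gamma^t$. Thus $|r_t|\le c+6c+2c<1/2$ on every track.

Eq. (3) also shows that $r_t$ is eventually constant. Each track can therefore be ended by a state that returns to itself with probability $\gamma$.

The formula for $q^b_t(o)$ holds at $t=0$. Suppose that it holds up to time $t$. Conditioning on the first visit to $o$ and using Eq. (2), we find that the expected rewards of $\pi_b$ from the first state of any $b$-track equal its target up to time $t+1$. Since $C_u(z_0)+C_u(z_k)=2C_u(\bar z_k)$ and $2(1-\beta)+\kappa=1$, the formula at $s_k$ follows up to time $t+1$. Finally,

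$$q^b_{t+1}(o)=\varepsilon_b\Big((1-\gamma)C_t(z_0)+\frac\gamma2C_{t-1}(\bar z_b)+\frac\gamma2F^b_t\Big)=\varepsilon_bC_{t+1}(z_0).$$

This completes the induction. Letting $t\to\infty$ gives $J^b$. ∎

The correct action at $s_b$ is $b$. The next lemma shows that good choices elsewhere cannot repair errors at the decision states.

**Lemma 3.2** *In $M(\gamma;z_0,z_1,z_2)$, every stationary policy $\sigma$ satisfies*

$$\bar J-J^\sigma\ge\min_{b=1,2}\Big\{\frac{\bar J-J^b}4+\frac{\kappa\xi}{16}\cdot\frac{1-\gamma}{1-\beta}\,\sigma(b'|s_b)\Big\}.$$

**Proof:** Let $\phi_b(x)=\sum_t(q^b_t(x)-q^b_t(o))$. Then $\phi_b(o)=0$ and $T_{\pi_b}\phi_b=\phi_b+J^b$. Put

$$D_k=\xi S+\varepsilon_k(g_k-g_0)(H-1).$$

By Eq. (1), $D_k\ge\xi S/2$. Lemma 3.1 gives

$$\phi_b(w_k)=\varepsilon_b\varepsilon_kD_k,\qquad \phi_b(w_{k,a})=\varepsilon_b\varepsilon_kD_k/2-cS\,\mathbf 1\{a\ne b\}.$$

Define $\Phi=0$ at $o$ and $\Phi=\max(\phi_1,\phi_2)$ at the forks. Define $\Phi=\phi_b$ at $s_b$ and at all states of $b$-tracks other than forks. Then $\Phi=\phi_k$ at $w_k$ and at $w_{k,k}$, and

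$$\Phi(w_{k,k})-\Phi(w_{k,k'})=\min(D_k,cS)\ge\xi S/2.$$

It follows that the residual $R(x,a)+\sum_yp(y|x,a)\Phi(y)-\Phi(x)$ is

- equal to $J^b$ at the non-fork states of a $b$-track, under either action;
- at most $J^b$ at a fork under action $b$;
- equal to $J^b$ at $o$ and at $s_b$ under action $b$;
- at most $J^b-\kappa\xi S/2$ at $s_b$ under action $b'$.

In particular, it never exceeds $\bar J$.

Since $\mu^\sigma(o)\ge1-\gamma$, we have

$$\mu^\sigma(s_b)=\mu^\sigma(o)\sigma(b|o)\gamma/2\ge(1-\gamma)\sigma(b|o)/4.$$

The $b$-track leaving the root has the same inflow as $s_b$ and is left with probability $1-\gamma$ per step. Its invariant mass is therefore at least $\sigma(b|o)/4$. Lemma 2.1 a) now gives

$$\bar J-J^\sigma\ge\sum_b\frac{\sigma(b|o)}4\Big(\bar J-J^b+(1-\gamma)\frac{\kappa\xi S}2\,\sigma(b'|s_b)\Big).$$

The claim follows from $S\ge1/(2(1-\beta))$. ∎

### 3.2 Lower bounds for all rules

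We now link the instances in a chain whose neighbors share a view. Arguments of this kind are familiar from distributed consensus [8] and from the arbiter problem [13]. We allow two ergodicity coefficients, because Subsection 4.3 needs both.

**Theorem 3.2** *Let $1/2<\beta\le\alpha<1$ and $0<\delta\le\frac1{240(1+(1-\beta)H)}$. If an $H$-horizon rule satisfies $L^\circ_\beta(\Gamma)<\delta/2$, then*

$$L^\circ_\alpha(\Gamma)\ge\frac{2\beta-1}{15000}\cdot\frac{1-\alpha}{1-\beta}\cdot\min\Big\{1,\frac{\alpha^H}\delta\Big\}.$$

**Proof:** Let $n=\lceil\delta/(c\alpha^H)\rceil$ and $\xi=c/(n+2)$. For integers $|j|\le n+2$, define the level

$$\zeta_j=\Big(j\xi,\ -\delta\max\{-1,\min\{1,j/n\}\}\Big).$$

For $|j|\le n+1$, let $M_j=M(\gamma_j;\zeta_j,\zeta_{j+1},\zeta_{j-1})$, where $\gamma_j=\alpha$ if $|j|\le n$ and $\gamma_j=\beta$ if $|j|=n+1$.

We check Eq. (1). In the two end instances, the three apparent gains coincide. In the others, neighboring apparent gains differ by at most $\delta/n\le c\alpha^H$, and

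$$\frac{\xi S}{2H}\ge\frac{c}{3n}\cdot\frac1{4(1-\beta)H}\ge\frac\delta n.$$

By Lemma 3.1, the numerical data in the view at $s_k$ depend only on the unordered pair $\{z_0,z_k\}$. They do not depend on $\gamma$, nor on which of the two levels belongs to the root. Give a root or decoy of level $\zeta_j$ the same name in every instance. Do likewise for the decision state of the pair $\{\zeta_j,\zeta_{j+1}\}$ and for its two forks $w_{k,1},w_{k,2}$. Then $s_1$ in $M_j$ and $s_2$ in $M_{j+1}$ have identical views. For $-n-1\le j\le n$, let $P_j$ be the probability that $\Gamma$ takes action 1 on this view.

Suppose that $P_{-n-1}\le1/2$. In $M_{-n-1}$ we have $J^1-J^2=2\delta$, so Lemma 3.2 gives $L^\circ_\beta(\Gamma)\ge\min\{\delta/2,\kappa\xi/32\}$. If $P_n\ge1/2$, the instance $M_{n+1}$ gives the same bound. In either case the hypothesis implies

$$L^\circ_\alpha(\Gamma)\ge L^\circ_\beta(\Gamma)\ge\kappa\xi/32.$$

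Otherwise $P_{-n-1}>1/2>P_n$, so $P_{j-1}>1/2\ge P_j$ for some $|j|\le n$. In $M_j$, the rule then errs with probability at least $1/2$ at each decision state, and Lemma 3.2 applies again. Thus in all cases

$$L^\circ_\alpha(\Gamma)\ge\frac{\kappa\xi}{32}\cdot\frac{1-\alpha}{1-\beta}.$$

Finally, $\xi\ge(60+400\,\delta\alpha^{-H})^{-1}\ge\min\{1,\alpha^H/\delta\}/460$, and $32\cdot460<15000$. ∎

**Corollary 3.1** *The lower bounds of Theorem 3.1 hold.*

**Proof:** For a), take $\beta=\alpha$ and $\delta=\alpha^{H/2}/300$. This is admissible because, with $u=(1-\alpha)H$,

$$(1+u)\alpha^{H/2}\le(1+u)e^{-u/2}\le2e^{-1/2}<5/4.$$

Either $L^\circ_\alpha(\Gamma)\ge\alpha^{H/2}/600$, or Theorem 3.2 applies. Both alternatives give the bound.

For b), take states $o$ and $(a,t)$, where $a\in\{1,2\}$ and $1\le t\le H$, with the same base policies as before. Every state moves to $o$ with probability $1-\alpha$. Otherwise, $o$ moves to $(a,1)$ under action $a$, and $(a,t)$ moves to $(a,\min\{t+1,H\})$. The reward is 1 at $(a^*,H)$ and 0 elsewhere.

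Then $\bar J=\alpha^H$ and $J^\sigma=\sigma(a^*|o)\alpha^H$. The view at $o$ does not depend on $a^*$, so one choice of $a^*$ gives $\sigma(a^*|o)\le1/2$. ∎

## 4 Examples of Rules with Optimal Order

### 4.1 Parallel rollout and its extrapolation

We first show that the $1/H$ rate for parallel rollout cannot be improved.

**Theorem 4.1** *For $1/2<\alpha<1$, parallel rollout $\Gamma_{pr}$ with any tie-breaking satisfies*

$$L^\circ_\alpha(\Gamma_{pr})\ge\frac{2\alpha-1}{960\,(1+(1-\alpha)H)}.$$

**Proof:** Let $S'=\sum_{t=0}^{H-2}\alpha^{2t}$ and $\delta=cS'/(4(H-1))$. Use the instance of Subsection 3.1 with $\beta=\gamma=\alpha$, $\xi=c/3$, $\theta_0=2c/3$ and $g_0=g_1=g_2=-\delta$. Then $J^2-J^1=2\delta$, while

$$\Sigma:=\sum_{t=0}^{H-2}C_t(\bar z_2)=cS'/4>0.$$

The value $\max_bV^b_{H-1}$ equals $\Sigma$ at $w_{2,1}$. At $w_{2,2}$ it equals $\max\{\Sigma-cS',-\Sigma\}<\Sigma$. So parallel rollout takes action 1 at $s_2$, and by Lemma 3.2 it loses at least $\min\{\delta/2,\kappa/960\}$.

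The inequality $(1-x)^n\le1/(1+nx)$, with $x=1-\alpha^2$ and $n=H-1$, gives $S'/(H-1)\ge1/(1+2(1-\alpha)H)$. Hence $\delta/2\ge1/(320(1+(1-\alpha)H))$, and the claim follows. ∎

The remedy is to give extra weight to the last rewards of each rollout. These estimate the gain, as in the classical bounds of Odoni [15]. For $\lambda\ge0$ and an integer $1\le\ell\le H-1$, put

$$U_i=V^i_{H-1}+\lambda\,(V^i_{H-1}-V^i_{H-1-\ell}).$$

The *extrapolated parallel rollout* $\Gamma_{\lambda,\ell}$ takes an action in

$$\arg\max_{a\in A}\Big(R(x,a)+\sum_yp(y|x,a)\max_iU_i(y)\Big).$$

**Theorem 4.2** *For every $m$ and every $\alpha\in(0,1)$,*

$$L_\alpha(\Gamma_{\lambda,\ell})\le\frac2{(1-\alpha)(H-1+\lambda\ell)}+(\lambda+3)\,\alpha^{H-1-\ell}.$$

*If $\alpha\ge1/2$, $\lambda=\alpha^{-H/2}/3$ and $\ell=\min\{H-1,\lceil1/(1-\alpha)\rceil\}$, then $L_\alpha(\Gamma_{\lambda,\ell})\le16\,\alpha^{H/2}$.*

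**Proof:** Write $n=H-1$. By Lemma 2.1 b),

$$T_{\pi_i}U_i-U_i=q^i_n+\lambda(q^i_n-q^i_{n-\ell})\ge J^i-(\lambda+1)\alpha^{n-\ell}$$

and

$$|U_i-(n+\lambda\ell)J^i|\le\frac1{1-\alpha}+\lambda\ell\,\alpha^{n-\ell}.$$

Let $\Phi=\max_iU_i$, fix $x$, and let $i$ attain the maximum at $x$. Comparing $i$ with a base policy of largest gain in the second inequality gives

$$\bar J-J^i\le\frac2{(1-\alpha)(n+\lambda\ell)}+2\alpha^{n-\ell}.$$

The induced policy $\sigma$ is greedy for $\Phi$, so $T_\sigma\Phi(x)-\Phi(x)\ge T_{\pi_i}U_i(x)-U_i(x)$. The first claim now follows from Lemma 2.1 a).

The second claim is trivial if $\alpha^{H/2}\ge1/16$, so assume the contrary. Let $\ell_0=\lceil1/(1-\alpha)\rceil$. For $\alpha\ge1/2$ we have $\alpha^{1/(1-\alpha)}\ge1/4$, and so $\alpha^{\ell_0}\ge1/8>\alpha^H$. Thus $\ell=\ell_0$ and $\alpha^{H-1-\ell}\le16\alpha^H$. The loss is at most

$$\frac2\lambda+16(\lambda+3)\alpha^H\le\Big(6+\frac{16}3+3\Big)\alpha^{H/2}\le 16\,\alpha^{H/2}.\qquad∎$$

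This completes the proof of Theorem 3.1 a). Taking $\lambda=0$ and $\ell=1$ recovers the $O(1/H)$ bound for parallel rollout, which matches Theorem 4.1.

### 4.2 A rule for ergodicity coefficients below one half

Let $\alpha<1/2$, and put

$$K=\frac{2-2\alpha}{1-2\alpha},\qquad \rho=1-\frac1K=\frac1{2-2\alpha}.$$

Write $h_i=V^i_{H-1}$ and $d_{ij}=h_j-h_i$.

We would like to compare the functions $h_i$ after adding suitable constants. The right constants depend on the whole MDP, and a view gives only one-sided bounds on their differences. The rule below is designed to be safe for all constants that obey those bounds.

At a state $x$, let $p_i=p(\cdot|x,\pi_i(x))$ and $\hat J^i=q^i_{H-1}(x)$. For $i\ne j$, define

$$\varphi_{ij}(t)=\int_t^\infty\big(p_j\{d_{ij}>v\}-\alpha\big)^+dv-\int_{-\infty}^tp_j\{d_{ij}<v\}\,dv.$$

This function is Lipschitz, and its derivative is at most $-(1-\alpha)$ almost everywhere. There is therefore a unique $t_{ij}$ with

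$$\varphi_{ij}(t_{ij})=K(\hat J^j-\hat J^i). \tag{4}$$

Set $Z_{ii}=0$ and

$$Z_{ij}=h_i(x)-h_j(x)+t_{ij}+\rho\,p_i\big[(d_{ij}-t_{ij})^+\big],\qquad i\ne j.$$

The matrix $Z$ is determined by the view.

**Lemma 4.1** *There is a probability vector $\omega$ with $\sum_i\omega_iZ_{ij}\ge0$ for every $j$.*

**Proof:** We first show that $Z_{ij}+Z_{ji}\ge0$ for $i\neq j$. Put $d=d_{ij}$, $t=t_{ij}$ and $t'=-t_{ji}$. Then

$$Z_{ij}+Z_{ji}=t-t'+\rho\,\big(p_i[(d-t)^+]+p_j[(t'-d)^+]\big),$$

so we may assume $t<t'$. Let $G_k(v)=p_k\{d>v\}$. Adding Eq. (4) for $(i,j)$ and for $(j,i)$ cancels the estimated gains and gives

$$\begin{aligned}
\int_{-\infty}^t(1-G_j)+\int_{t'}^\infty G_i&=\int_t^\infty(G_j-\alpha)^++\int_{-\infty}^{t'}(1-G_i-\alpha)^+\\
&\ge\int_t^{t'}(G_j+1-G_i-2\alpha).
\end{aligned}$$

Adding $\int_t^{t'}(1-G_j+G_i)$ to both sides yields

$$p_j[(t'-d)^+]+p_i[(d-t)^+]\ge(2-2\alpha)(t'-t)=\frac{t'-t}{\rho}.$$

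Hence $Z_{ij}+Z_{ji}\ge0$.

It follows that $y^\top Zy\ge0$ for every probability vector $y$. By the minimax theorem, the matrix game $Z$ has nonnegative value, which is the claim. ∎

The last step is the device behind maximal lotteries in voting theory [9]. It resolves cyclic preferences among three or more policies.

Let $\Gamma_{lot}$ be the rule that selects such an $\omega$ as a fixed function of $Z$ and takes action $\pi_i(x)$ with probability $\omega_i$. It uses $\alpha$, but not the measure $\nu$ of Assumption 2.2. For $m=2$ it can be chosen deterministic, since $Z_{12}\ge0$ or $Z_{21}\ge0$.

**Theorem 4.3** *Let $\alpha<1/2$. Suppose that Assumption 2.2 holds, or that $m=2$ and Assumption 2.1 holds. Then the policy $\sigma$ induced by $\Gamma_{lot}$ satisfies*

$$J^\sigma\ge\bar J-\frac{5}{1-2\alpha}\,\alpha^{H-1}.$$

**Proof:** For bounded $f\ge0$, define $\mathcal E f=(1-\alpha)\nu[f]$ in the first case. In the second case, let $\mathcal Ef$ be the infimum of $p[f]$ over all rows $p$. In both cases, every row $p$ satisfies

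$$\int_0^\infty\big(p\{f>v\}-\alpha\big)^+dv\le\mathcal Ef\le p[f]. \tag{5}$$

The left inequality holds because $(1-\alpha)\nu$ in the first case, and every row in the second, gives each set $Y$ mass at least $p(Y)-\alpha$.

There are constants $u_1,\dots,u_m$ such that, with $\theta_{ij}=u_i-u_j$,

$$\mathcal E(d_{ij}-\theta_{ij})^+-\mathcal E(\theta_{ij}-d_{ij})^+=K(J^j-J^i)\quad\text{for all }i,j. \tag{6}$$

In the first case, take $u_i=KJ^i/(1-\alpha)-\nu[h_i]$. Centering at $\nu$ is suggested by Ross's reduction to a discounted problem [16]. In the second case, the equations for $(1,2)$ and $(2,1)$ are equivalent. The left side for $(1,2)$ is continuous in $\theta_{12}$ and runs from $+\infty$ to $-\infty$, so a solution exists.

Put $\Phi=\max_i(h_i+u_i)$, $\psi_i=\Phi-h_i-u_i$ and $\eta=\alpha^{H-1}$. Then $\psi_i\ge(d_{ik}-\theta_{ik})^+$ for every $k$.

Fix $x$. Applying Eqs. (5) and (6) to $i$ and a base policy of largest gain gives $p_i[\psi_i]\ge K(\bar J-J^i)$. Since $1/K+\rho=1$, we obtain for every $j$

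$$p_i[\psi_i]\ge\bar J-J^i+\rho\,p_i\big[(d_{ij}-\theta_{ij})^+\big]. \tag{7}$$

For $i\ne j$, Eqs. (4)–(6) and Lemma 2.1 b) also give

$$\varphi_{ij}(\theta_{ij})\le K(J^j-J^i)\le\varphi_{ij}(t_{ij})+2K\eta.$$

By the bound on the derivative of $\varphi_{ij}$,

$$\theta_{ij}\ge t_{ij}-\frac{2K\eta}{1-\alpha}=t_{ij}-\frac{4\eta}{1-2\alpha}. \tag{8}$$

Now let $j$ attain the maximum in $\Phi(x)$. The map $t\mapsto t+\rho\,p_i[(d_{ij}-t)^+]$ is increasing and 1-Lipschitz. So for $i\ne j$,

$$\begin{aligned}
T_{\pi_i}\Phi(x)-\Phi(x)&=\hat J^i+h_i(x)-h_j(x)+\theta_{ij}+p_i[\psi_i]\\
&\ge\bar J-\eta+h_i(x)-h_j(x)+\theta_{ij}+\rho\,p_i\big[(d_{ij}-\theta_{ij})^+\big]&&\text{by Eq. (7)}\\
&\ge\bar J+Z_{ij}-\frac{5\eta}{1-2\alpha}&&\text{by Eq. (8).}
\end{aligned}$$

For $i=j$, the second line equals $\bar J-\eta$, so the final bound holds as well. Averaging over $i$ with the weights $\omega_i$ and using Lemma 4.1 gives

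$$T_\sigma\Phi(x)-\Phi(x)\ge\bar J-\frac{5\eta}{1-2\alpha}.$$

As $x$ was arbitrary, Lemma 2.1 a) finishes the proof. ∎

This completes the proof of Theorem 3.1.

### 4.3 Unknown ergodicity coefficient

The rollout of a single policy has loss $O(\alpha^H)$ without being told $\alpha$ [6]. Both of our optimal-order rules use $\alpha$, and we now show that for $\alpha>1/2$ this is unavoidable.

For a sequence $(\Gamma_H)$ of $H$-horizon rules, define its exponent at $\alpha$ by

$$E(\alpha)=\liminf_{H\to\infty}\frac1H\ln\frac1{L_\alpha(\Gamma_H)}.$$

For $\chi\ge0$, put $E_\chi(\alpha)=\min\{\chi,\ (\ln(1/\alpha)-\chi)^+\}$.

**Theorem 4.4** *Let $m\ge2$.*

*a) For every sequence of rules, there is $\chi\ge0$ such that $E(\alpha)\le E_\chi(\alpha)$ for all $\alpha\in(1/2,1)$. Conversely, extrapolated parallel rollout with $\ell=1$ and $\lambda=e^{\chi H}$ has $E(\alpha)\ge E_\chi(\alpha)$ for all $\alpha$.*

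*b) If $L_\alpha(\Gamma_H)\to0$ for every $\alpha<1$, then $L_\beta(\Gamma_H)^{1/H}\to1$ for every $\beta\in(1/2,1)$.*

**Proof:** Let $1/2<\beta\le\alpha<1$ and $\chi'>0$. For large $H$, Theorem 3.2 with $\delta=e^{-\chi'H}$ shows that

$$L_\beta(\Gamma_H)<\tfrac12e^{-\chi'H}\quad\Longrightarrow\quad L_\alpha(\Gamma_H)\ge c_{\alpha,\beta}\min\{1,\alpha^He^{\chi'H}\}, \tag{9}$$

where $c_{\alpha,\beta}>0$ does not depend on $H$.

For a), let $\chi$ be the supremum of $E$ over $(1/2,1)$. It is finite by Theorem 3.1, and the case $\chi=0$ is trivial. Otherwise, fix $\alpha\in(1/2,1)$ and $0<\chi'<\chi$. Since $E$ is nonincreasing, some $\beta\in(1/2,\alpha]$ has $E(\beta)>\chi'$. The hypothesis of Eq. (9) then holds for all large $H$, so $E(\alpha)\le(\ln(1/\alpha)-\chi')^+$. Letting $\chi'\uparrow\chi$ proves the first claim.

For the converse, Theorem 4.2 bounds the loss by a constant times $e^{-\chi H}+e^{\chi H}\alpha^H$, and the loss never exceeds 1.

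If the conclusion of b) fails at $\beta$, then for some $\chi'>0$ the hypothesis of Eq. (9) holds for infinitely many $H$. Take $\alpha=\max\{\beta,e^{-\chi'}\}$. Then $L_\alpha(\Gamma_H)\ge c_{\alpha,\beta}$ infinitely often, a contradiction. ∎

At the level of exponents on $(1/2,1)$, the single parameter $\lambda$ thus achieves everything that any rule can achieve.

Part b) excludes only geometric rates. If $\lambda_H\to\infty$ and $\ln\lambda_H=o(H)$, Theorem 4.2 with $\ell=1$ gives loss $O(1/\lambda_H)$ for every fixed $\alpha<1$. For example, $\lambda_H=e^{\sqrt H}$ replaces the $1/H$ loss of parallel rollout by $O(e^{-\sqrt H})$, with no knowledge of $\alpha$.

## 5 Concluding Remarks

Theorem 3.1 leaves two cases open. One is the boundary $\alpha=1/2$. The other is $\alpha<1/2$ with three or more base policies under Assumption 2.1 alone, where Eq. (6) need not have a solution. In both cases, the second example in Corollary 3.1 and Theorem 4.2 place the minimax loss between orders $\alpha^H$ and $\alpha^{H/2}$.

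All of our rules use exact expected rewards. In a Monte Carlo implementation, extrapolation multiplies the sampling error of the last $\ell$ rewards by $1+\lambda$, so $\lambda$ must also reflect the simulation budget. A simulator also reveals whole trajectories, which carry more information than a view. Our lower bounds do not cover rules that use this information.
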